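# Signed Graph Learning Without an Error Floor: Identifiability and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signed graphs describe data with both similar and dissimilar variables, and they often have to be learned from signals observed on their nodes. For the net Laplacian method of Karaaslanli, Banerjee, Maiti and Aviyente, the known error bound with $n$ nodes and $m$ signals consists of a term of order $n/\sqrt m$ and a floor larger than the norm of the true graph. In this paper, we improve the first term and determine when the second can be removed. For the original estimator, we reduce the first term to order $\sqrt{(n+s)\log n/m}$, where $s$ is the number of edges, and dispense with the localization assumption. We also show that no tuning removes this estimator's floor. We then give a polynomial-time estimator for signals produced by an unknown member of a family of low-pass filters. Consistent recovery is possible if and only if no two normalized responses in the family cross. For a family containing the Gaussian, heat and Tikhonov filters, the estimator attains the minimax rate $\sqrt{n\log n/m}$ on graphs with bounded degrees and weights, without knowing the filter type or its parameter.

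## I. Introduction

Interactions among genes, brain regions or individuals are naturally described by graphs, but usually only signals on the nodes can be measured. A common way of inferring the edges is to look for a graph over which these signals are smooth [2], [3]. When interactions can also be antagonistic, the graph is signed. Smoothness-based methods for this case were developed in [4]–[6].

Recently, Karaaslanli et al. [1] derived the method of [5] from a model in which the signals are outputs of a low-pass filter of the net Laplacian. We refer to this method as SGL. Their main statistical result bounds the Frobenius error of a minimizer that is assumed to lie near the true graph. Like a related bound for unsigned graphs [7], it contains a term that does not decrease with the sample size. It therefore leaves open whether the true signed graph can be recovered.

Vanishing bounds are available when the map from the graph to the covariance is known. Sparse precision matrices can be estimated at rate $\sqrt{(n+s)\log n/m}$ [8], and Zwiernik [9] analyzes convex estimators for general known matrix link functions. For unknown filters, Egilmez et al. [10] identify an unsigned graph together with the parameter of a filter of prescribed type. Their guarantees concern identifiability and likelihood optimality. Spectral template methods [11] allow arbitrary filters, but their recovery conditions depend on the eigenvectors of the particular graph.

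In this paper, we first sharpen the bound of [1] for SGL itself (Theorem 1). We then modify the estimator so that the floor disappears even though the filter is unknown (Theorem 2). The main observation is that the normalization already assumed in [1] makes the net Laplacian traceless, and this identifies the graph within any totally ordered family of filters. Finally, we prove that the modification is needed, that the resulting rate is optimal, and that the order condition is necessary (Theorem 3).

## II. Background

### A. Notations

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The Frobenius, spectral, nuclear, entrywise $\ell_1$ and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$. A scalar function acts on a symmetric matrix through its eigenvalues. The positive constants $C$ and $c$ may change from line to line, and $n\ge3$ throughout.

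### B. Signed Graphs

A signed graph is a real vector $w$ indexed by the node pairs $e=\{i,j\}$, with positive and negative parts $w^+,w^-\ge0$. Let $b_e$ be the difference of the $i$th and $j$th standard basis vectors, and set

$$\mathcal L(w)=\sum_e w_eb_eb_e^\top,\qquad L^\pm=\mathcal L(w^\pm).$$

The net Laplacian is $N=\mathcal L(w)=L^+-L^-$. Every symmetric matrix with zero row sums is a net Laplacian. As in [1], errors are measured on the block diagonal matrix $L=\operatorname{diag}(L^+,L^-)$. Graphs are normalized by $\operatorname{tr}L^+=\operatorname{tr}L^-=2n$, so they belong to

$$\mathcal W=\{w:\mathbf 1^\top w^+=\mathbf 1^\top w^-=n\}.$$

A subscript $0$ marks the true graph, and a hat marks an estimate.

### C. Learning a Signed Graph from Smooth Signals

For signals $x_1,\dots,x_m$, let $\widehat\Sigma=m^{-1}\sum_i x_ix_i^\top$. SGL solves the non-convex problem

$$\min_{w\in\mathcal W}\ F(w)=\langle\widehat\Sigma,L^+-L^-\rangle+a_+\|L^+\|_F^2+a_-\|L^-\|_F^2,\tag{1}$$

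where $a_\pm>0$ are the parameters $\alpha_1/m$ and $\alpha_2/m$ of [1]. Let $a=\min(a_+,a_-)$, $\tilde a=\max(a_+,a_-)$ and $M=\max_\pm\|L_0^\pm\|_F$. For sub-Gaussian signals with covariance $\Sigma_0$ and $m>C_1^2n$, Theorem 2 of [1] states that, with high probability,

$$\|\widehat L-L_0\|_F\le\frac{C_1n}{a\sqrt m}+\frac{\|\Sigma_0\|_F+2\tilde aM}{a}.\tag{2}$$

The last term is at least $2M$, whereas $\sqrt{8n}\le\|L_0\|_F\le\sqrt2M$. Hence (2) never certifies a relative error below one.

## III. Signed Graph Learning with an Unknown Filter

In this section, we put low-pass filters in a normal form and then describe the proposed estimator.

### A. Filter Profiles

Suppose that a white signal passes through a filter $h(N_0)$ and that independent white noise is added. Then $\Sigma_0=f(N_0)$, where $f$ is $h^2$ plus the noise variance. We take low-pass to mean $f'<0$. For any covariance, define

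$$\gamma=\mathbf 1^\top\Sigma_0\mathbf 1/n,\qquad T=\Sigma_0/\gamma .$$

In the filter model $\gamma=f(0)$, because $N_0\mathbf 1=0$. With $\eta=-f'(0)/f(0)$ and $\varphi(t)=\eta f^{-1}(\gamma t)$, the model becomes

$$\varphi(T)=\eta N_0.\tag{3}$$

The function $\varphi$ records the shape of the filter. It does not change when the gain or the frequency axis is rescaled.

**Definition 1.** Fix $\tau,\kappa>1$ and let $J=[1/\tau,\tau]$. A *profile* is a $C^1$ function $\varphi:J\to\mathbb R$ with $\varphi(1)=0$, $\varphi'(1)=-1$ and $1/\kappa\le-\varphi'\le\kappa$.

A family $\mathcal F$ of profiles is *ordered* if the difference of any two members does not change sign on $J$. It is *strongly ordered* if, in addition, there is $\nu>0$ such that

$$|\varphi(t)-\tilde\varphi(t)|\ge\nu(t-1)^2\|\varphi-\tilde\varphi\|_\infty\qquad(\varphi,\tilde\varphi\in\mathcal F,\ t\in J).$$

Here $\|\cdot\|_\infty$ is the supremum over $J$. We extend each profile continuously to $\mathbb R$ with slope $-1$, so that $\varphi^{-1}$ is defined everywhere.

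*Remark 1.* Suppose that $\varphi(T)=\eta N$ and $\tilde\varphi(T)=\tilde\eta\tilde N$ for two graphs in $\mathcal W$, with $\varphi\ge\tilde\varphi$. Then $\eta N-\tilde\eta\tilde N$ is positive semidefinite and traceless, so it is zero. The normalization now gives $N=\tilde N$. The argument is related to the classical comparison of quasi-arithmetic means [13, Ch. III]. Theorem 2 makes it quantitative when $m$ is much smaller than $n$.

### B. Optimization

We keep the total variation term of (1) and replace the Frobenius penalty by

$$R_\varphi(H)=\operatorname{tr}\Gamma(H),\qquad\Gamma(x)=-\int_0^x\varphi^{-1}(u)\,du .$$

Its gradient is $-\varphi^{-1}(H)$ [16]. Given an estimate $\widehat T$ of $T$, we solve

$$H_\varphi=\arg\min_{H\in\mathcal H}\ \langle\widehat T,H\rangle+R_\varphi(H)+\lambda\|H\|_1,\tag{4}$$

where $\mathcal H=\{H=H^\top:H\mathbf 1=0,\ \operatorname{tr}H=0\}$. For a fixed profile, this is an $\ell_1$-penalized form of the Bregman estimator of [9]. The profile is selected on held-out data, as is done for covariance thresholding in [12].

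**Algorithm 1.** *Input:* the signals, a family $\mathcal F$, a degree bound $d\le n-1$, and $\lambda>0$.

1. Split the signals into two halves with sample second moment matrices $S$ and $S'$. Set $\hat\gamma=\mathbf 1^\top S\mathbf 1/n$, $\widehat T=S/\hat\gamma$ and $\widehat T'=S'/\hat\gamma$.
2. Take a fixed maximal subset of $\mathcal F$ whose members are more than $m^{-1/2}$ apart in $\|\cdot\|_\infty$. Solve (4) for each member of this net.
3. Choose the member $\hat\varphi$ that minimizes $\|\widehat T'-\varphi^{-1}(H_\varphi)\|_F$. Write $\widehat H=H_{\hat\varphi}=\mathcal L(\hat v)$.
4. At each node, mark $d$ incident pairs with the largest $|\hat v_e|$. Obtain $\bar v$ from $\hat v$ by keeping only the pairs marked at both ends.
5. Return $\hat w^\pm=n\bar v^\pm/\|\bar v^\pm\|_1$.

If a denominator vanishes, any element of $\mathcal W$ is returned.

Appendix B shows that the net has $O(m)$ members, and $O(\sqrt m)$ members in the strongly ordered case. Each problem (4) is strongly convex, and a feasible solution within Frobenius distance $m^{-1/2}$ of the optimum suffices for the analysis. Thus, given the net and routines for evaluating its members, the running time is polynomial in $n$ and $m$.

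## IV. Theoretical Analysis

We use the following assumptions. The first three are those of [1], with the localization assumption (A1) written in the form that its proof uses.

- **(A1)** The estimate $\hat w\in\mathcal W$ satisfies $F(\hat w)\le F(w_0)$.
- **(A2)** The signals are independent and centered, with covariance $\Sigma_0$ and sub-Gaussian norm at most $K$.
- **(A3)** The true graph $w_0$ belongs to $\mathcal W$.
- **(A4)** The eigenvalues of $T$ lie in $J$.

Assumption (A4) holds whenever the condition number of $\Sigma_0$ is at most $\tau$. We write $s$ for the number of true edges, and $d$ for a bound on the number of true neighbors of each node.

### A. Estimation Error Bound for SGL

Let $G=\operatorname{diag}(G^+,G^-)$, with $G^\pm=\pm\Sigma_0+2a_\pm L_0^\pm$, be the population gradient of (1) at the true graph. Let $B$ be the least nonnegative number such that $\langle G,L_0-L\rangle\le B\|L-L_0\|_F$ for all $w\in\mathcal W$.

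**Theorem 1.** *Assume (A2), (A3) and $m\ge\log n$. There is an absolute constant $C$ such that, with probability at least $1-1/n$, the following statements hold for all $a_\pm>0$.*

*(a) Every $\hat w$ satisfying (A1), and in particular every global minimizer of (1), obeys*

$$\|\widehat L-L_0\|_F\le\mathcal E:=\frac{CK^2}{a}\sqrt{\frac{(n+s)\log n}{m}}+\frac Ba .$$

*(b) Without (A1), every local minimizer of (1) whose largest clique, ignoring signs, has $\omega\le n/2$ nodes obeys*

$$\|\widehat L-L_0\|_F\le\frac{\mathcal E}{2}+\frac{12\tilde a}{a}\sqrt{\omega d}.$$

The proof is in Appendix A. It also allows the first term of $\mathcal E$ to be replaced by $\sqrt2\|\widehat\Sigma-\Sigma_0\|_F/a$. Since $B\le\|G\|_F\le\sqrt2(\|\Sigma_0\|_F+2\tilde aM)$, this recovers (2) up to a factor $\sqrt2$.

For $s=O(n)$, the sampling term improves by a factor of order $\sqrt{n/\log n}$. The required sample size drops from order $n$ to $\log n$. For bounded $\omega$, $d$ and $\tilde a/a$, dropping (A1) costs only an additive constant.

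Unlike the floor in (2), $B$ can be zero. Take $\Sigma_0=I-\eta N_0$ and $a_\pm=\eta/2$, and suppose that $L_0^\pm$ have constant diagonals. Then $b_e^\top G^\pm b_e=\pm2+\eta(4+2w_{0e}^\mp)$ is minimal on the support of $w_0^\pm$, so $B=0$.

### B. Estimation Error Bound for Algorithm 1

In the next theorem, constants depend only on $K^2/\gamma$, $\tau$, $\kappa$, the choice of $C_0$ and, in part (a), $\nu$.

**Theorem 2.** *Assume (A2)–(A4), and let $\mathcal F$ be ordered. Run Algorithm 1 with $\lambda=C_0\sqrt{\log n/m}$, where $C_0$ is a sufficiently large constant. For any fixed $\varphi_0\in\mathcal F$ and $\eta\ge1/n$, set*

$$\beta=\|\varphi_0(T)-\eta N_0\|_F,\qquad\delta=\sqrt{\frac{d\log n}{m}}+\frac{\beta}{\sqrt n},\qquad\delta'=\sqrt{\frac{d\log(nm)}{m}}+\frac{\beta}{\sqrt n}.$$

*(a) If $\mathcal F$ is strongly ordered and $\delta\le c\min(1,\eta^2/d)$, then with probability at least $1-1/n$,*

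$$\|\widehat L-L_0\|_F\le\frac{Cd}{\eta^2}\left(\sqrt{\frac{nd\log n}{m}}+\beta\right).\tag{5}$$

*(b) If $\delta'\le c\min(1,\eta^2/d)$, then with probability at least $1-1/n$,*

$$\|\widehat L-L_0\|_F\le\frac{Cd}{\eta^2}\sqrt{n\delta'}.$$

The proof is in Appendix B. The algorithm is given neither $\varphi_0$ nor $\eta$, and no incoherence, eigenvalue separation or minimum edge weight is assumed.

The quantity $\beta$ measures model misfit. It is zero when the signals follow (3) with a profile in $\mathcal F$, and then both bounds tend to zero as $m\to\infty$. For fixed $d$ and $\eta$, (5) then gives relative error $O(\sqrt{\log n/m})$ as soon as $m\ge C\log n$.

### C. Lower Bounds

**Theorem 3.** *Let the signals be independent centered Gaussian vectors. The constants below do not depend on $n$ or $m$.*

*(a) Let $f$ be positive and strictly convex on $[-12,12]$, and let $12$ divide $n$. There is $w_0\in\mathcal W$ with $d=1$ such that the following holds when $\Sigma_0=f(N_0)$ and $m\ge C\log n$. With probability at least $1-1/n$, every local minimizer of (1), for every choice of $a_\pm$, satisfies $\|\widehat L-L_0\|_F\ge c\sqrt n$.*

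*(b) Let $\varphi$ be a profile, let $0<\eta\le(1-1/\tau)/(4\kappa)$, and let $n\ge32$ be divisible by $4$. For every estimator, even one that knows $\varphi$ and $\eta$, there is $w_0\in\mathcal W$ with $d\le4$ such that $\Sigma_0=\varphi^{-1}(\eta N_0)$ satisfies (A4) and, with probability at least $1/2$,*

$$\|\widehat L-L_0\|_F\ge c\min\left\{\sqrt n,\ \frac1\eta\sqrt{\frac{n\log n}{m}}\right\}.$$

*(c) Suppose that $\mathcal F$ is not ordered. There are $\varphi_1,\varphi_2\in\mathcal F$, $\eta_1,\eta_2>0$ and an integer $n_0$ with the following property. For every multiple $n$ of $n_0$, two graphs in $\mathcal W$ with $d=1$ satisfy*

$$\varphi_1^{-1}(\eta_1N_1)=\varphi_2^{-1}(\eta_2N_2),\qquad\|L_1-L_2\|_F\ge c\sqrt n,$$

*and their common covariance satisfies (A4).*

The proof is in Appendix C. Part (a) shows that no better analysis of SGL can remove its floor in general. Part (b) shows that (5) is minimax optimal in $n$ and $m$. In part (c), the two graphs produce identically distributed signals, so no estimator is consistent for both. Together with Theorem 2(b), this gives the following characterization.

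**Corollary 1.** *Under model (3) and (A2)–(A4), with $\gamma$, $\eta$ and $\varphi\in\mathcal F$ unknown, the true graph can be estimated consistently for all graph sizes and all graphs if and only if $\mathcal F$ is ordered.*

Here we use the fact that the proof of Theorem 2(b) does not need the restriction $\eta\ge1/n$.

## V. Results for Standard Filters

We now apply the theory to the filters considered in [1]. Fix $0<\bar\sigma<1/\tau$. For $\theta\in[0,1]$ and $\sigma\in[0,\bar\sigma]$, define the Box–Cox type profiles [14]

$$\varphi_{\theta,\sigma}(t)=(1-\sigma)\frac{y^{-\theta}-1}{\theta},\qquad y=\frac{t-\sigma}{1-\sigma},$$

with the limit $-(1-\sigma)\log y$ at $\theta=0$. The parameter $\sigma$ is the noise variance divided by $\gamma$.

Shifting and scaling the spectrum, as in [1], does not affect $\theta$. The heat filter has an exponential squared response, which corresponds to $\theta=0$. The Gaussian and Tikhonov filters have squared response proportional to $(1+\zeta x)^{-2}$ for some $\zeta>0$, which corresponds to $\theta=1/2$. All three responses are strictly convex, so Theorem 3(a) applies to them.

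### A. Unknown Filter or Unknown Noise

On $J$, the variable $y$ stays in a compact subset of $(0,\infty)$, and $\varphi_{\theta,\sigma}'=-y^{-\theta-1}$. Thus these functions are profiles with a common $\kappa$. Moreover,

$$\partial_\theta\varphi_{\theta,\sigma}=(1-\sigma)\int_0^{-\log y}ue^{\theta u}\,du,\qquad\partial_\sigma\varphi_{\theta,\sigma}=(1+\theta)\int_1^y(u-1)u^{-\theta-2}\,du .$$

Both expressions lie between $c(t-1)^2$ and $C(t-1)^2$. Integrating in the parameter shows that fixing either $\theta$ or $\sigma$ gives a strongly ordered family.

Consequently, consider graphs with bounded degrees and weights, and $\eta$ bounded below. Algorithm 1 attains error $O(\sqrt{n\log n/m})$ when the filter type and its parameter are unknown and $\sigma$ is known, for example $\sigma=0$. It attains the same rate when the type is known but the parameter and noise level are not. For the filter parameters used in the simulations of [1], (A4) holds with $\tau=121$.

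### B. Unknown Filter and Unknown Noise

Take a small $\sigma>0$ and let $1+\theta=1/(1-\sigma)$. At $t=1$, the profiles $\varphi_{0,\sigma}$ and $\varphi_{\theta,0}$ agree to second order. Their third derivatives there are $-2(1+\theta)^2$ and $-(1+\theta)(2+\theta)$, which differ. The profiles therefore cross, and Theorem 3(c) shows that a floor is unavoidable when both $\theta$ and $\sigma$ vary.

One can still run Algorithm 1 with the family $\{\varphi_{\theta,0}\}$. Then $\beta\le C\sigma\sqrt n$, so for small $\sigma$ the floor in the relative error is $O(\sigma)$.

## VI. Conclusions

We sharpened the estimation error bound for SGL and showed that its floor is a property of the estimator. A modified estimator removes the floor for every ordered family of filters, and no estimator removes it for any other family. For strongly ordered families, the rate is optimal in the numbers of nodes and signals. The identification argument relies on the equality of the total positive and negative weights in (A3). We do not claim that the dependence on $d$ and $\eta$ in (5), or the rate in Theorem 2(b), is optimal.

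## Appendix A: Proof of Theorem 1

We begin with a standard concentration bound.

**Lemma 1.** *Under (A2), for a fixed symmetric $A$ and $t>0$, with probability at least $1-2e^{-t}$,*

$$|\langle\widehat\Sigma-\Sigma_0,A\rangle|\le CK^2\|A\|_*\big(\sqrt{t/m}+t/m\big).$$

*Proof.* Diagonalizing $A$ gives $x^\top Ax=\sum_j\mu_j(u_j^\top x)^2$. After centering, this variable has sub-exponential norm at most $Q=CK^2\|A\|_*$ [15, Lemma 5.14, Remark 5.18]. By Bernstein's inequality [15, Proposition 5.16], an average of $m$ independent such variables exceeds $\epsilon$ in absolute value with probability at most $2\exp(-cm\min(\epsilon^2/Q^2,\epsilon/Q))$. ∎

Let $E=\widehat\Sigma-\Sigma_0$. Apply Lemma 1 to each entry with $t=6\log n$. Except with probability $2n^{-4}$,

$$\|E\|_{\max}\le CK^2\sqrt{\log n/m}.\tag{6}$$

Write $\Delta^\pm=\widehat L^\pm-L_0^\pm$ and $\Delta=\widehat L-L_0$. Let $\Omega$ be the set of $n+2s$ matrix positions on the diagonal or on a true edge. The off-diagonal entries of $\Delta^\pm$ sum to zero and are nonpositive outside $\Omega$. Hence

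$$\|\Delta^\pm\|_1\le2\|\Delta^\pm_\Omega\|_1\le2\sqrt{n+2s}\,\|\Delta^\pm\|_F .$$

With $\xi=\min\{2\sqrt{n+2s}\,\|E\|_{\max},\|E\|_F\}$, it follows that

$$-\langle G,\Delta\rangle-\langle E,\Delta^+-\Delta^-\rangle\le(B+\sqrt2\xi)\|\Delta\|_F.\tag{7}$$

*Part (a).* Expanding the objective gives

$$0\ge F(\hat w)-F(w_0)\ge\langle G,\Delta\rangle+\langle E,\Delta^+-\Delta^-\rangle+a\|\Delta\|_F^2 .$$

The claim follows from (6) and (7).

*Part (b).* Regard $F$ as a function of $(w^+,w^-)$. Its partial derivatives at $\hat w$ are

$$p_e^\pm=b_e^\top(\pm\widehat\Sigma+2a_\pm\widehat L^\pm)b_e .$$

A small amount of positive weight can be moved from a positive edge to any pair that carries no negative weight. The same holds with the signs exchanged. Local minimality therefore gives numbers $\mu^\pm$ such that

$$p_e^\pm=\mu^\pm\ \text{ if }\hat w_e^\pm>0,\qquad p_e^\pm\ge\mu^\pm\ \text{ if }\hat w_e^\mp=0.\tag{8}$$

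Set $\mu=\mu^++\mu^-$ and $u_i=2a_+\widehat L^+_{ii}+2a_-\widehat L^-_{ii}\ge0$. For $e=\{i,j\}$ we have $p_e^++p_e^-\ge u_i+u_j$, with equality when $\hat w_e=0$. By (8), every non-edge of $\hat w$ has $u_i+u_j\ge\mu$. Thus $U=\{i:u_i<\mu/2\}$ is a clique, and $|U|\le\omega\le n/2$. Since $\sum_iu_i\le8n\tilde a$, this forces $\mu\le32\tilde a$.

If $\hat w_e^\mp>0$, then

$$p_e^\pm-\mu^\pm=p_e^++p_e^--\mu\ge u_i+u_j-\mu .$$

This is always at least $-32\tilde a$, and it is nonnegative unless $e$ meets $U$.

Let $W$ be the set of true edges that meet $U$ and have the opposite sign in $\hat w$. Then $|W|\le\omega d$. For each $e\in W$, two off-diagonal entries of $\Delta$ have absolute value $|w_{0e}|$. Using (8) and the normalization,

$$\sum_{\pm,e}p_e^\pm(w_{0e}^\pm-\hat w_e^\pm)=\sum_{\pm,e}(p_e^\pm-\mu^\pm)w_{0e}^\pm\ge-32\tilde a\sum_{e\in W}|w_{0e}|\ge-32\tilde a\sqrt{\omega d/2}\,\|\Delta\|_F .$$

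The left side is at most $-\langle G,\Delta\rangle-\langle E,\Delta^+-\Delta^-\rangle-2a\|\Delta\|_F^2$. By (7),

$$2a\|\Delta\|_F\le B+\sqrt2\xi+32\tilde a\sqrt{\omega d/2},$$

which proves the claim. ∎

## Appendix B: Proof of Theorem 2

The following standard fact applies to every profile and to its inverse. It also shows that $R_\varphi$ is strongly convex.

**Lemma 2.** *If all difference quotients of $g:\mathbb R\to\mathbb R$ lie in $[-\kappa,-1/\kappa]$, then for symmetric $A$ and $A'$,*

$$\|g(A)-g(A')\|_F\le\kappa\|A-A'\|_F,\qquad\langle g(A')-g(A),A-A'\rangle\ge\|A-A'\|_F^2/\kappa .$$

*Proof.* Take orthonormal eigenbases $(u_i)$ and $(u_j')$, with eigenvalues $\mu_i$ and $\mu_j'$. In this pair of bases, $A-A'$ has entries $(\mu_i-\mu'_j)u_i^\top u'_j$, and $g(A)-g(A')$ has entries $(g(\mu_i)-g(\mu'_j))u_i^\top u'_j$. Both claims follow entry by entry. ∎

Algorithm 1 is invariant under rescaling of the signals, so assume $\gamma=1$. Put $H_0=\eta N_0\in\mathcal H$ and $\rho=\|H_0\|_F/\sqrt n$. For $c$ small enough,

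$$4\eta/\sqrt d\le\rho\le C,\qquad\|T-I\|_F\ge\rho\sqrt n/(2\kappa).\tag{9}$$

The lower bound on $\rho$ follows from $\|N_0\|_F\ge\sqrt2\|w_0\|_2$, because $w_0$ has $\ell_1$ norm $2n$ and at most $nd/2$ nonzero entries. The upper bound follows from $\|H_0\|_F\le\|\varphi_0(T)\|_F+\beta$. Finally, $\beta/\sqrt n\le c\eta^2/d\le c\rho^2/16\le\rho/2$, so $\kappa\|T-I\|_F\ge\|\varphi_0(T)\|_F\ge\rho\sqrt n/2$.

*Step 1: The net.* List the net as $\varphi_1,\varphi_2,\dots$ in order of increasing distance from $\varphi_0$. By maximality, $\|\varphi_1-\varphi_0\|_\infty\le m^{-1/2}$.

Let $\chi\ge0$ be the difference of two members of $\mathcal F$. It is $\kappa$-Lipschitz and vanishes at $1$, so

$$\|\chi\|_\infty^2/(2\kappa)\le\int_J\chi\le\tau\|\chi\|_\infty .$$

The integrals $\int_J\varphi_k$ are thus $1/(2\kappa m)$-separated. They are also bounded, so the net has at most $Cm$ members.

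In the strongly ordered case, $\int_J\chi\ge c\|\chi\|_\infty$. The first $k$ integrals are then $cm^{-1/2}$-separated and lie within $\tau\|\varphi_k-\varphi_0\|_\infty$ of $\int_J\varphi_0$. Hence

$$k\le1+C\sqrt m\,\|\varphi_k-\varphi_0\|_\infty.\tag{10}$$

Write $g_k=\varphi_k^{-1}$, $H_k=H_{\varphi_k}$ and $T_k=g_k(H_k)$ for $k\ge1$. Let $\hat k$ be the selected index.

*Step 2: One candidate is accurate.* Apply Lemma 1 to the first half of the sample, for each entry and for $A=\mathbf 1\mathbf 1^\top/n$. Except with probability $2(n^2+1)n^{-6}$, both $\|S-T\|_{\max}$ and $|\hat\gamma-1|$ are at most $C\sqrt{\log n/m}\le1/2$. We work on this event. For $C_0$ large enough, it implies $\|\widehat T-T\|_{\max}\le\lambda$.

By Lemma 2,

$$\|T-g_1(H_0)\|_F\le\kappa\|\varphi_1(T)-H_0\|_F\le\kappa\big(\beta+\sqrt{n/m}\big).\tag{11}$$

We now use the usual argument for $\ell_1$ penalties, as in [8]. With $D=H_1-H_0$, optimality in (4) gives

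$$\langle\widehat T-g_1(H_1),D\rangle\le\lambda(\|H_0\|_1-\|H_1\|_1).$$

Decompose $\widehat T-g_1(H_1)$ as $(\widehat T-T)+(T-g_1(H_0))+(g_1(H_0)-g_1(H_1))$. Lemma 2 yields

$$\|D\|_F^2/\kappa\le\lambda(\|D\|_1+\|H_0\|_1-\|H_1\|_1)+\|T-g_1(H_0)\|_F\|D\|_F .$$

The expression in parentheses is at most $2\|D_\Omega\|_1\le2\sqrt{n(d+1)}\|D\|_F$, with $\Omega$ as in Appendix A. Thus $\|D\|_F\le C\sqrt n\,\delta$. By Lemma 2 and (11),

$$\|T_1-T\|_F\le C\sqrt n\,\delta.\tag{12}$$

*Step 3: The selected candidate fits the covariance.* Let $U_k=(T_k-T_1)/\|T_k-T_1\|_F$, with $U_k=0$ if $T_k=T_1$. These matrices depend only on the first half of the sample, and $\|U_k\|_*\le\sqrt n$.

Apply Lemma 1 to the second half with $t=6\log(nk)$. Here $t\le Cm$, because $k\le Cm$ and $\log n\le m$. Except with conditional probability $4n^{-6}$,

$$|\langle S'-T,U_k\rangle|\le C\sqrt{n\log(nk)/m}\quad\text{for all }k .$$

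The total failure probability is below $1/n$, and the rest of the proof is deterministic.

The selection rule gives $\|\widehat T'-T_{\hat k}\|_F^2\le\|\widehat T'-T_1\|_F^2$. Expanding the squares,

$$\|T_{\hat k}-T_1\|_F\le2\langle\widehat T'-T_1,U_{\hat k}\rangle .$$

Substitute $\widehat T'-T_1=(S'-T)/\hat\gamma+(1/\hat\gamma-1)T+(T-T_1)$. Using (12) and $\|T\|_F\le\tau\sqrt n$, we obtain

$$\|T_{\hat k}-T\|_F\le C\sqrt n\,\hat\delta,\qquad\hat\delta:=\delta+\sqrt{\log\hat k/m}\le C\delta'.\tag{13}$$

*Step 4: The order identifies the Laplacian.* Write $\widehat H-H_0=Z+Y$, where

$$Z=\hat\varphi(T)-\varphi_0(T),\qquad Y=\big(\hat\varphi(T_{\hat k})-\hat\varphi(T)\big)+\big(\varphi_0(T)-H_0\big).$$

Lemma 2 and (13) give $\|Y\|_F\le C\sqrt n\,\hat\delta$. By (A4) and the order on $\mathcal F$, the matrix $Z$ is positive or negative semidefinite. Since $\widehat H$ and $H_0$ are traceless,

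$$\|Z\|_*=|\operatorname{tr}Z|=|\operatorname{tr}Y|\le Cn\hat\delta.\tag{14}$$

Let $u=\|\hat\varphi-\varphi_0\|_\infty$ and $r=\|\widehat H-H_0\|_F$. Note that $\|Z\|_F^2\le u\|Z\|_*$. In case (b), the bounds $u\le C$ and $\delta'\le1$ give

$$r\le C\sqrt{n\delta'}.\tag{15}$$

In case (a), summing the strong order inequality over the eigenvalues of $T$ gives $\|Z\|_*\ge\nu u\|T-I\|_F^2$. By (9) and (14), $u\le C\hat\delta/\rho^2$. Hence $r\le C\sqrt n\,\hat\delta/\rho$.

It remains to replace $\hat\delta$ by $\delta$. Put $X=\sqrt m\,\delta\ge\sqrt{\log n}\ge1$. By (10),

$$\hat k\le1+C\rho^{-2}\Big(X+\sqrt{\log\hat k}\Big)\le C\rho^{-2}X\sqrt{\hat k}.$$

Since $\eta\ge1/n$, we have $\rho\ge n^{-3/2}$. Therefore $\log\hat k\le C+6\log n+2\log X\le CX^2$, so $\hat\delta\le C\delta$. Thus, in case (a),

$$r\le C\sqrt n\,\delta/\rho.\tag{16}$$

*Step 5: Pruning and normalization.* Let $v_0=\eta w_0$, so that $\|\hat v-v_0\|_2\le r/\sqrt2$. Let $P$ be the set of true edges deleted in line 4 of Algorithm 1.

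At each node, the number of unmarked true edges is at most the number of marked pairs that are not true edges. Each of the latter has $|\hat v_e|$ at least as large as each of the former. Summing over the nodes gives $\|\hat v_P\|_2^2\le2\|\hat v-v_0\|_2^2$. Consequently,

$$\|\bar v^\pm-v_0^\pm\|_2\le\|\bar v-v_0\|_2\le\|\hat v-v_0\|_2+\|\hat v_P\|_2\le2r .$$

Set $\hat\eta^\pm=\|\bar v^\pm\|_1/n$. The vector $\bar v^\pm-v_0^\pm$ has at most $nd$ nonzero entries, so $|\hat\eta^\pm-\eta|\le2r\sqrt{d/n}$. This is at most $Cd\delta/\eta$ in case (a), by (9) and (16). It is at most $C\sqrt{d\delta'}$ in case (b), by (15). For small $c$, both quantities are at most $\eta/2$.

Since $\hat\eta^\pm(\hat w^\pm-w_0^\pm)=(\bar v^\pm-v_0^\pm)+(\eta-\hat\eta^\pm)w_0^\pm$, we get

$$\|\hat w^\pm-w_0^\pm\|_2\le\frac{4r}{\eta}\Big(1+\sqrt{d/n}\,\|w_0\|_2\Big)\le\frac{4r\rho\sqrt d}{\eta^2}.$$

The last step uses $1\le\rho\sqrt d/(4\eta)$ and $\|w_0\|_2\le\rho\sqrt n/(\sqrt2\eta)$.

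If $z$ has at most $2d$ nonzero entries at each node, Cauchy–Schwarz gives $\|\mathcal L(z)\|_F^2\le(2+4d)\|z\|_2^2$. Applying this to $z=\hat w^\pm-w_0^\pm$ yields

$$\|\widehat L-L_0\|_F\le14\,d\rho r/\eta^2 .$$

Part (a) now follows from (16). Part (b) follows from (15) and $\rho\le C$. ∎

## Appendix C: Proof of Theorem 3

*Part (a).* Take a perfect matching with $n/12$ edges of each of the weights $\pm2,\pm4,\pm6$. This graph belongs to $\mathcal W$. For a positive edge $e$ of weight $q$,

$$(b_e^\top L_0^+b_e,\ b_e^\top\Sigma_0b_e)=(4q,\ 2f(2q)).$$

By strict convexity, the points for $q=2,4,6$ are not collinear. Choose $\epsilon\in(0,1)$ so that they remain non-collinear when each coordinate moves by at most $\epsilon$. By (6), for $m\ge C\log n$, we have $|b_e^\top Eb_e|\le\epsilon$ for all $e$ with probability at least $1-1/n$.

On this event, suppose that a local minimizer has $\|\widehat L-L_0\|_F\le\epsilon\sqrt n/7$. Each positive weight class then contains an edge whose $2\times2$ block of $\widehat L^+-L_0^+$ has Frobenius norm below $\epsilon/2$. For these three edges, $\hat w_e^+>0$ and $|b_e^\top(\widehat L^+-L_0^+)b_e|\le\epsilon$. The points $(b_e^\top\widehat L^+b_e,\ b_e^\top\widehat\Sigma b_e)$ are therefore not collinear. However, (8) places all three on the line $2a_+x+y=\mu^+$, which is a contradiction.

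*Part (b).* Let $\ell=n/4$ and $\epsilon\in(0,1]$. For a permutation $\pi$ of $\ell$ elements with matrix $P_\pi$, define

$$A_\pi=(2-\epsilon)I+\epsilon P_\pi,\qquad N_\pi=\begin{pmatrix}0&A_\pi\\A_\pi^\top&0\end{pmatrix}\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

This is a net Laplacian in which each node has at most four neighbors, total positive weight $2$ and total negative weight $2$. The graph therefore lies in $\mathcal W$. Since $\|N_\pi\|_2\le4$, the eigenvalues of $\Sigma_\pi=\varphi^{-1}(\eta N_\pi)$ are within $4\kappa\eta$ of $1$, and so lie in $J$.

If $\pi$ and $\pi'$ differ in $j$ positions, then $\|N_\pi-N_{\pi'}\|_F^2=16\epsilon^2j$. At most $\ell!/\lceil\ell/2\rceil!$ permutations differ from a given one in at most $\ell/2$ positions. Greedy selection thus gives $Q\ge\lceil\ell/2\rceil!$ permutations, any two of which differ in more than $\ell/2$ positions. Here $Q\ge24$ and $\log Q\ge cn\log n$. Any two selected graphs satisfy

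$$\|L_\pi-L_{\pi'}\|_F\ge\|N_\pi-N_{\pi'}\|_F/\sqrt2\ge\epsilon\sqrt n .$$

The Kullback–Leibler divergence between their samples is at most the symmetrized divergence. By Lemma 2, the latter satisfies

$$\frac m2\langle\Sigma_{\pi'}^{-1}-\Sigma_\pi^{-1},\Sigma_\pi-\Sigma_{\pi'}\rangle\le\frac{m\tau^2}{2}\|\Sigma_\pi-\Sigma_{\pi'}\|_F^2\le2m\tau^2\kappa^2\eta^2n\epsilon^2=:\mathcal D .$$

By Fano's inequality [17], any test among the $Q$ hypotheses has worst-case error probability at least $1-(\mathcal D+\log2)/\log Q$. Choose $\epsilon=c\min(1,\eta^{-1}\sqrt{\log n/m})$ so that $\mathcal D\le(\log Q)/4$. The error probability is then at least $1/2$. An estimate with error below $\epsilon\sqrt n/2$ would identify $\pi$, which proves the claim.

*Part (c).* Choose $\varphi_1,\varphi_2\in\mathcal F$ whose difference takes both signs. On the interval $\varphi_1(J)$, which contains $0$ in its interior, define

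$$\chi(x)=\varphi_2(\varphi_1^{-1}(x))-x .$$

This function is continuous, takes both signs, and satisfies $\chi(x)=o(x)$ at $0$. By continuity, there are $q_1,q_2$ in the interval with $0<\chi(q_1)<-\chi(q_2)$.

For a large integer $k$ and $t\in[0,1]$, let

$$z(t)=\big(q_1,\ tq_2,\ 1/k,\ -1/k,\ \underbrace{q,\dots,q}_{k}\big),\qquad q=-(q_1+tq_2)/k .$$

Its entries lie in $\varphi_1(J)$ and sum to zero. As $k\to\infty$, uniformly in $t$,

$$\sum_i\chi(z_i(t))=\chi(q_1)+\chi(tq_2)+o(1).$$

For large $k$, this sum is positive at $t=0$ and negative at $t=1$, so it vanishes at some $t$. Fix such $k$ and $t$, and put $z=z(t)$ and $y_i=z_i+\chi(z_i)$. Both $z$ and $y$ sum to zero. They are not proportional when $k$ is large, because $y_1/z_1$ is a fixed number other than $1$, while $y_3/z_3\to1$.

Let $n_0=2(k+4)$. On a perfect matching of $n_0$ nodes with edges $e_i$, set

$$H=\tfrac12\sum_iz_ib_{e_i}b_{e_i}^\top,\qquad H'=\tfrac12\sum_iy_ib_{e_i}b_{e_i}^\top .$$

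The vectors $b_{e_i}/\sqrt2$ are orthonormal. Hence $\varphi_1^{-1}(H)=\varphi_2^{-1}(H')$. This matrix fixes $\mathbf 1$ and has its eigenvalues in $J$.

With $\eta_1=\|z\|_1/(4n_0)$ and $\eta_2=\|y\|_1/(4n_0)$, the matrices $H/\eta_1$ and $H'/\eta_2$ are net Laplacians of two distinct graphs in $\mathcal W$. Taking $n/n_0$ disjoint copies preserves the normalization and the equality of covariances. It multiplies the distance between the two graphs by $\sqrt{n/n_0}$. ∎
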